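# Reward-Rate Population Games: Universality of the Dinkelbach Residual and the Complexity of Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixing the Dinkelbach parameter turns a reward-rate congestion game into a potential game. We ask how much this structure says about the equilibria of the original game. We consider $K$ nonatomic populations on an acyclic network with constant rewards and affine execution times. The equilibria correspond to the zeros of a residual map in $K$ parameters, which is evaluated by convex programming. We prove that these residuals uniformly approximate every continuous map on a compact cube of positive parameters, and that the construction is efficient for piecewise-linear circuits. An exact equilibrium is computable in polynomial time for one population, but the problem is PPAD-complete for two. With one population and $m$ arcs, every equilibrium rate is within a factor $m$ of the best equilibrium rate, and achieving a factor $m/10$ is NP-hard. Finally, the reduced Dinkelbach dynamics of selfish populations approximate every continuous vector field on such a cube, up to a constant change of time, and can cycle with two populations.

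**Index Terms:** Reward-rate congestion games, Dinkelbach transformation, population games, equilibrium computation.

## I. Introduction

Nonatomic congestion games describe large populations competing for shared resources. When costs are additive and nondecreasing, their equilibria minimize a convex potential [1]. Equilibrium costs are then unique, and equilibria can be found by convex optimization.

Abdelraouf, Srivastava, and Gupta [2] recently introduced congestion games in which agents maximize reward per unit time. They showed that the Dinkelbach transformation [3] restores a potential for each value of its parameter, and used this to optimize potential-level and social reward rates. For the direct game, in which each agent pursues its own rate, they showed that a transformed equilibrium remains an equilibrium if every agent's rate equals the parameter [2, Cor. 1].

In a nonatomic population, all agents earn the same rate at equilibrium. This sufficient condition therefore becomes necessary, with one parameter per population, and the direct game reduces to finding a zero of a residual map. In fractional optimization, the analogous function is monotone and has a unique zero. This raises a question: *which maps arise as Dinkelbach residuals of selfish populations, and when can a zero be found efficiently?*

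Reward rates give nonadditive path costs in the sense of [4]. With the parameters fixed, the game is a convex bicriteria assignment problem [5], [6]. Here, however, the weights on the two criteria are determined in equilibrium. Multiclass Wardrop equilibrium is PPAD-complete with class-specific affine costs and an unrestricted number of classes [7]. Our hard instances have two populations with the same resource functions.

The methods are closest to those for bimatrix games of fixed rank, where rank one is solved by binary search [8], rank three is PPAD-hard through a parametric linear program [9], and fixed rank admits an approximation scheme [10]. Our circuit simulation borrows paired nodes, diodes, and geometrically decreasing conductances from the resistive networks of Scellier and Mishra [11]. The added difficulty is that inputs can enter only through the populations' own rates, and that all rewards and times must be positive. The resulting theorem is similar in spirit to the arbitrariness of market excess demand [12].

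This paper makes three contributions, each for acyclic networks with constant rewards and affine times. First, we show that Dinkelbach residuals are dense among continuous maps on any compact cube of positive parameters. Second, we determine the complexity of exact equilibrium computation for every number of populations, and the approximability of the best one-population equilibrium up to a constant factor. Third, we show that the reduced Dinkelbach dynamics, which are globally stable for the social objective in [2], can approximate any continuous vector field on such a cube when agents are selfish.

## II. Reward-Rate Population Games

Consider $K$ populations of unit mass and a set $\mathcal E$ of $m$ resources. Population $i$ has a nonempty family $\mathcal A_i$ of nonempty subsets of $\mathcal E$. A state $x$ assigns to it a probability vector $x^i$ on $\mathcal A_i$. The loads are $\ell_e^i=\sum_{a\ni e}x_a^i$ and $\ell_e=\sum_i\ell_e^i$. Action $a$ has reward and execution time
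$$
R_a(x)=\sum_{e\in a}r_e(\ell_e),\qquad T_a(x)=\sum_{e\in a}t_e(\ell_e).
$$
Let $\rho_i(x)=\max_{a\in\mathcal A_i}R_a(x)/T_a(x)$. The state is an *equilibrium* if every action with $x_a^i>0$ attains this maximum. We write $R^i=\sum_a x_a^iR_a$ and $T^i=\sum_a x_a^iT_a$ for the population totals.

**Assumption 1.** For some $L\ge2$, the functions $r_e,t_e:[0,K]\to[1/L,L]$ are $L$-Lipschitz, with $r_e$ nonincreasing and $t_e$ nondecreasing. If $K\ge2$, the rewards are constant.

In an *affine network game*, the resources are the arcs of a directed acyclic multigraph, and $\mathcal A_i$ consists of all paths from $s_i$ to $d_i$. The rewards are constants $r_e>0$, and $t_e(\ell)=\alpha_e\ell+\beta_e$ with $\alpha_e\ge0$ and $\beta_e>0$. All data are rational and encoded in binary, and states are represented by their arc flows. Assumption 1 then holds with an integer $L$ of polynomial bit length. As an intermediate tool we use *signed network games*, in which $r_e$ and $\beta_e$ may have any sign.

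It is convenient to work with inverse rates $\sigma_i=1/\rho_i$. For $\sigma\in\mathbb R_{>0}^K$, the *transformed game* charges population $i$ the resource costs
$$
c_e^i(\ell)=t_e(\ell)-\sigma_i r_e(\ell).
$$
Minimizing the action cost $T_a-\sigma_iR_a$ is the same as maximizing the Dinkelbach payoff $R_a-\rho_iT_a$. The action costs are the partial derivatives of the convex potential
$$
\Phi^\sigma(x)=\sum_{e}\Big(\int_0^{\ell_e}t_e(z)\,dz-\sum_i\sigma_i\int_0^{\ell_e^i}r_e(z)\,dz\Big).
$$
Hence the set $X(\sigma)$ of transformed equilibria is the nonempty set of minimizers of $\Phi^\sigma$. Define the *Dinkelbach residual* by
$$
\lambda_i(\sigma)=\min_{a\in\mathcal A_i}\{T_a(x)-\sigma_iR_a(x)\},\qquad x\in X(\sigma). \tag{1}
$$

All ratios $T_a/R_a$ lie in $[L^{-2},L^2]$, and $R_a\le mL$. On $\Sigma=[L^{-2},L^2]^K$ we therefore have
$$
-mL(\sigma_i-L^{-2})\le\lambda_i(\sigma)\le mL(L^2-\sigma_i). \tag{2}
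$$
By enlarging $L$, we may assume that $\Sigma$ contains any given compact set of positive parameters.

**Proposition 1.** Under Assumption 1, the following hold.

1. The costs $c_e^i(\ell_e)$, and hence $\lambda(\sigma)$, do not depend on the choice of $x\in X(\sigma)$. This also holds in signed network games.
2. On $\Sigma$, $\|\lambda(\sigma)-\lambda(\tilde\sigma)\|_\infty\le3KmL^2\|\sigma-\tilde\sigma\|_\infty^{1/2}$.
3. A state $x$ is an equilibrium with rates $1/\sigma_i$ if and only if $x\in X(\sigma)$ and $\lambda(\sigma)=0$.

*Proof.* Take $x\in X(\sigma)$ and $\tilde x\in X(\tilde\sigma)$. The difference $D_e=c_e^i(\ell_e)-c_e^i(\tilde\ell_e)$, with both costs taken at $\sigma$, is independent of $i$. Adding the variational inequalities for $x$ and $\tilde x$ gives
$$
\sum_eD_e(\ell_e-\tilde\ell_e)\le\sum_{i,e}(\sigma_i-\tilde\sigma_i)\,r_e(\tilde\ell_e)(\ell_e^i-\tilde\ell_e^i).
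$$
Each term on the left is nonnegative. For $\sigma=\tilde\sigma$ this forces $D_e=0$, which proves the first claim.

For the second, let $d=\|\sigma-\tilde\sigma\|_\infty\le L^2$. The right-hand side above is at most $KmLd$. Since $c_e^i$ is nondecreasing and $2L^3$-Lipschitz, $D_e^2\le2L^3D_e(\ell_e-\tilde\ell_e)$. By the Cauchy–Schwarz inequality, $\sum_e|D_e|\le mL^2\sqrt{2Kd}$. Thus every action cost changes by at most $mL^2\sqrt{2Kd}+mLd\le3KmL^2\sqrt d$.

Both conditions in the third claim say that $T_a(x)\ge\sigma_iR_a(x)$ for all $a\in\mathcal A_i$, with equality whenever $x_a^i>0$. ∎

In a network, shortest-path duality shows that $x\in X(\sigma)$ if and only if there are node labels $\pi^i$ with
$$
\pi_v^i-\pi_u^i\le c_e^i(\ell_e)\quad\text{for every arc }e=(u,v), \tag{3}
$$
with equality whenever $\ell_e^i>0$. In that case $\lambda_i(\sigma)=\pi_{d_i}^i-\pi_{s_i}^i$.

For an affine network game and arc sets $E=(E_1,\dots,E_K)$, let $P_E$ be the set of triples $(\sigma,\ell,\pi)$ such that $\sigma\in\Sigma$, each $\ell^i$ is a unit $s_i$–$d_i$ flow supported in $E_i$, and (3) holds with equality on $E_i$. Each $P_E$ is a polyhedron. Moreover, $\Phi^\sigma$ is a convex quadratic, so a minimizer and $\lambda(\sigma)$ are exactly computable in polynomial time for rational $\sigma$ [13]. These facts allow a standard rounding step.

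**Lemma 1.** For an affine network game, there is an integer $N$, given by a fixed polynomial in the input size, such that any rational $\sigma\in\Sigma$ with $\|\lambda(\sigma)\|_\infty\le2^{-N}$ yields an exact equilibrium in polynomial time.

*Proof.* Minimizing $\max_i|\pi_{d_i}^i-\pi_{s_i}^i|$ over a nonempty $P_E$ is a linear program whose coefficients come from the game. Its value is a rational number with denominator less than $2^N$, for a polynomial $N$ independent of $E$. Compute $x\in X(\sigma)$ and let $E_i$ be the support of $\ell^i$. For this $E$ the value is at most $2^{-N}$, so it is zero. An optimal solution is an equilibrium by Proposition 1. ∎

**Theorem 1 (One population).** Let $K=1$ and $\eta\in(0,1)$. Under Assumption 1, a parameter with $|\lambda(\sigma)|\le\eta$ can be found with $O(\log(mL/\eta))$ potential minimizations. In an affine network game, an exact equilibrium can be computed in polynomial time.

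*Proof.* By (2), $\lambda(L^{-2})\ge0\ge\lambda(L^2)$. Bisect while keeping these signs at the endpoints, until the interval has length at most $(\eta/(3mL^2))^2$. The interval contains a zero, so Proposition 1 gives $|\lambda|\le\eta$ throughout it. For the second statement, take $\eta=2^{-N}$ and apply Lemma 1. ∎

This argument uses only continuity and the boundary signs of $\lambda$. The next section shows that, on a compact cube, the residual can be arbitrarily close to any continuous map.

## III. Universality of the Dinkelbach Residual

Let $\operatorname{clip}_J$ denote projection onto a compact interval $J$, and let $z_+=\max\{z,0\}$. A *circuit* has inputs $z_i=\sigma_i$ for $i\le K$ and gates
$$
z_k=\operatorname{clip}_{J_k}\Big(\sum_{j<k}w_{kj}z_j\Big),\qquad K<k\le n,
$$
with rational weights and interval endpoints. It computes a map $F$ with $F_i(\sigma)=z_{o_i}$ for designated gates $o_i>K$. One-point intervals give constants. On bounded arguments, circuits also compute rational linear combinations, maxima, and minima.

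We first simulate a circuit without regard to signs. The construction adapts the electrical design of [11] to directed flows, with explicit error bounds.

**Lemma 2.** Given a circuit $F$ and rationals $B\ge1$ and $\eta\in(0,1)$, one can construct in polynomial time a signed network game, with a common source and distinct sinks, whose residual $\lambda^0$ satisfies
$$
\|\lambda^0(\sigma)-F(\sigma)\|_\infty\le\eta\qquad\text{for all }\sigma\in(0,B]^K.
$$
The graph, and hence its number of arcs $m_0$, depends only on the circuit. Every arc with nonzero reward ends at a sink and has $\alpha_e>0$.

*Proof.* **Step 1: Gates as averages.** Enlarge $B$ so that every $J_k\subseteq[-B,B]$. For $k\le K$, set $J_k=[-B,B]$ and $w_{kj}=0$. Let
$$
\gamma=\Big(1+\max_k\sum_j|w_{kj}|\Big)^{-1},\qquad V=\{\pm1,\dots,\pm n\}.
$$
Define $y_0=0$, $y_{\pm k}=\pm\gamma^kz_k$, and $I_{\pm k}=\pm\gamma^kJ_k$. Set $b_{\pm k}=\pm\gamma^k\sigma_k$ for $k\le K$, and $b_{\pm k}=0$ otherwise.

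For $v=\pm k$ and $w_{kj}\ne0$, put weight $p_{vu}=\gamma^{k-j}|w_{kj}|$ on $u=\pm\operatorname{sgn}(w_{kj})\,j$. These weights sum to less than one, and we put the remainder $p_{v0}>0$ on $u=0$. Then $p_{v\cdot}$ is a probability vector supported on $|u|<|v|$, and for $\sigma\in(0,B]^K$,
$$
y_v=\operatorname{clip}_{I_v}\Big(b_v+\sum_up_{vu}y_u\Big),\qquad v\in V. \tag{4}
$$

**Step 2: The network.** The nodes are the source $0$, the set $V$, a node $g$, and sinks $d_1,\dots,d_K$. Set
$$
q_{i,i}=q_{i,-i}=\tfrac14,\qquad q_{i,o_i}=\tfrac14\gamma^{n-o_i},\qquad q_{i,g}=\tfrac12-q_{i,o_i}.
$$
There are three kinds of *elastic* arcs, each with a conductance $\kappa_e>0$:

- $(u,v)$ for $v\in V$ and $p_{vu}>0$, with $\kappa_e=\delta^{|v|}p_{vu}$;
- $(v,g)$ for $v\in V$, with $\kappa_e=\delta^{n+1}$;
- $(u,d_i)$ for $u\in\{i,-i,o_i,g\}$, with $\kappa_e=\delta^{n+1}q_{i,u}$.

There are also *rigid* arcs with constant times. For each $v\in V$, these are an arc $(0,v)$ with time $\max I_v$ and an arc $(v,g)$ with time $-\min I_v$. One further rigid arc $(0,g)$ has time zero. The graph is acyclic. With $m_0$ its number of arcs, choose
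$$
\delta=\frac{\gamma^n\eta}{8nm_0^2B}.
$$

Call $(0,g)$ and the elastic arcs *basic*. Through each basic arc, choose a source–sink path consisting of basic arcs. Divide the unit demand of each sink equally among the chosen paths that end there. The resulting flow $\bar\ell$ is at least $1/m_0$ on basic arcs and zero elsewhere.

Give each elastic arc the time
$$
t_e(\ell)=(\ell-\bar\ell_e)/\kappa_e.
$$
Give the arcs $e=(\pm i,d_i)$ the rewards $r_e=\pm\gamma^i\delta^i/\kappa_e$. All other rewards are zero.

**Step 3: A transformed equilibrium.** Fix $\sigma\in(0,B]^K$. Let $\omega_e=\sigma_ir_e$ if $e$ enters $d_i$, and $\omega_e=0$ otherwise. Every population that can use $e$ pays $t_e-\omega_e$ there. For node labels $\pi$ and an elastic arc $e=(u,v)$, define
$$
\Delta_e=\kappa_e(\pi_v-\pi_u+\omega_e).
$$
Choose $\pi$ to minimize $\sum_e\Delta_e^2/(2\kappa_e)$, subject to $\pi_0=\pi_g=0$ and $\pi_v\in I_v$ for $v\in V$. The minimum exists because the objective is coercive in the sink labels.

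The derivative of the objective with respect to $\pi_v$ is the net inflow $\nu_v$ of $\Delta$ at $v$. Hence $\nu_{d_i}=0$, and for $v\in V$,
$$
\nu_v>0\Rightarrow\pi_v=\min I_v,\qquad \nu_v<0\Rightarrow\pi_v=\max I_v. \tag{5}
$$
The two reward terms at $d_i$ cancel, so
$$
\pi_{d_i}=\sum_uq_{i,u}\pi_u. \tag{6}
$$
All labels therefore lie in $[-B,B]$. Since $\kappa_e\le\delta$ and $\kappa_e|\omega_e|\le B\delta$, we have $|\Delta_e|\le3B\delta$. Summing over all nodes gives $\sum_v|\nu_v|\le6m_0B\delta\le1/m_0$.

Now send $\bar\ell_e+\Delta_e$ on each elastic arc. On the rigid arcs, send $(-\nu_v)_+$ on $(0,v)$, send $(\nu_v)_+$ on $(v,g)$, and send
$$
\bar\ell_{(0,g)}-\nu_g-\sum_{v\in V}(\nu_v)_+
$$
on $(0,g)$. These amounts are nonnegative by the preceding bounds. They satisfy conservation at $V\cup\{g\}$ and deliver one unit to each sink. Decomposing the flow into paths therefore gives a state.

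Every basic arc $(u,v)$ has cost exactly $\pi_v-\pi_u$. Every other arc has at least this cost, with equality when it is used, by (5). Thus all used paths are shortest, and $\lambda_i^0(\sigma)=\pi_{d_i}$.

**Step 4: The error.** The elastic arcs leaving $v\in V$ have conductances at most $\delta^{|v|+1}$, and their terms $\kappa_e\omega_e$ sum to $\delta^{|v|}b_v$. Consequently,
$$
\pi_v-\delta^{-|v|}\nu_v=b_v+\sum_up_{vu}\pi_u+\xi_v,\qquad|\xi_v|\le2m_0B\delta.
$$
By (5), the projection of the left-hand side onto $I_v$ is $\pi_v$. Projections are nonexpansive, so comparison with (4) and induction on $|v|$ give
$$
|\pi_v-y_v|\le2|v|m_0B\delta.
$$
Using (6), $y_i+y_{-i}=0$, and $\pi_g=0$, we obtain
$$
\big|\pi_{d_i}-\tfrac14\gamma^nF_i(\sigma)\big|\le2nm_0B\delta.
$$
Finally, multiply all rewards and times by $4\gamma^{-n}$. This multiplies the residual by the same factor and leaves an error of at most $\eta$. All numbers have polynomial bit length. ∎

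Adding constants to the path rewards and times would make them positive, but it would also change the residual. We instead use a network that supplies positive reward and time while contributing zero residual on a whole interval. Its graph is a generalized Braess graph, as in [14].

**Lemma 3.** Let $0<\underline\sigma<\overline\sigma$ be rational, and let $M>\overline\sigma/\underline\sigma$ be an integer. Let $\tau$ be the affine function with $\tau(1/M)=\underline\sigma$ and $\tau(1)=\overline\sigma$. There is a one-population signed network game with $4M-1$ arcs and residual
$$
\chi(\sigma)=(\underline\sigma-\sigma)_+-M(\sigma-\overline\sigma)_+,
$$
in which every path has reward at least $1$ and time at least $\tau(0)>0$.

*Proof.* Note that $\tau(0)=(M\underline\sigma-\overline\sigma)/(M-1)>0$. Take $M$ *task* arcs $(u_j,v_j)$ with reward $1$ and time $\tau$. Add arcs of zero reward and time from the source to each $u_j$, from each $v_j$ to the sink, and from $v_j$ to $u_{j+1}$ for $j<M$. Paths correspond to nonempty intervals of tasks.

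By mixing the uniform distribution on single tasks with the path through all tasks, we can give every task the load
$$
\theta(\sigma)=\operatorname{clip}_{[1/M,1]}\big(\tau^{-1}(\sigma)\big).
$$
If $\underline\sigma\le\sigma\le\overline\sigma$, every path has cost zero. If $\sigma<\underline\sigma$, each task costs $\underline\sigma-\sigma>0$, and only single tasks are used. If $\sigma>\overline\sigma$, each task costs $\overline\sigma-\sigma<0$, and only the full path is used. In each case the state is a transformed equilibrium with cost $\chi(\sigma)$. ∎

**Theorem 2 (Universality).** Let $\underline\sigma,\overline\sigma,M$ be as in Lemma 3, and let $\Omega=[\underline\sigma,\overline\sigma]^K$. Given a circuit $F$ and a rational $\eta\in(0,1)$, one can construct an affine network game with a common source and $m_0+K(4M-1)$ arcs such that:

(a) $\|\lambda(\sigma)-F(\sigma)\|_\infty\le\eta$ for all $\sigma\in\Omega$;

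(b) every zero $\sigma$ of $\lambda$ satisfies, for each $i$,
$$
\sigma_i\le\overline\sigma\Rightarrow F_i(\sigma)\le\eta,\qquad\sigma_i\ge\underline\sigma\Rightarrow F_i(\sigma)\ge-\eta.
$$

The construction takes time polynomial in $M$ and the input size. Moreover, every continuous map $\Omega\to\mathbb R^K$ is a uniform limit of residuals of affine network games.

*Proof.* Apply Lemma 2 with $B=\overline\sigma+1$, and let $C=\sum_e(|r_e|+|\beta_e|+K\alpha_e)$ for the resulting network. Choose any rational
$$
S\ge(C+1)\max\{\overline\sigma+2,\ 1/\tau(0)\}.
$$
At each sink, attach a separate copy of the network of Lemma 3, with rewards and times multiplied by $S$. The end of the $i$th copy becomes the destination of population $i$. A path is shortest exactly when both of its parts are shortest. Hence
$$
\lambda_i(\sigma)=\lambda_i^0(\sigma)+S\chi(\sigma_i). \tag{7}
$$
Since $\chi$ vanishes on $[\underline\sigma,\overline\sigma]$, this proves (a).

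For all positive $\sigma$ we have $|\lambda_i^0(\sigma)|\le C(1+\sigma_i)$. If $\sigma_i>\overline\sigma+1$, it follows that
$$
\lambda_i(\sigma)\le\big(C(\overline\sigma+2)-S\big)(\sigma_i-\overline\sigma)<0.
$$
Every zero thus lies in $(0,B]^K$, where Lemma 2 applies. Claim (b) now follows from (7), because $\chi\ge0$ on $(0,\overline\sigma]$ and $\chi\le0$ on $[\underline\sigma,\infty)$.

It remains to make the individual arc data positive. By the choice of $S$, both $\sum_{e\in a}r_e$ and $\sum_{e\in a}\beta_e$ are at least $1$ on every source–destination path. Let $\phi(v)$ be the distance from the source to $v$ under the lengths $r_e-1/m$. These distances are nonnegative at the destinations, which have no outgoing arcs. Reset $\phi$ to zero there. Then, for each arc $e=(u,v)$,
$$
r_e+\phi(u)-\phi(v)\ge1/m.
$$
Use these numbers as the new rewards, and treat the intercepts $\beta_e$ in the same way. No $R_a$ or $T_a$ changes, so the result is an affine network game with the same residual.

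Finally, scalar circuit functions on $\Omega$ contain the rational constants, separate points, and are closed under rational linear combinations and maxima. They are dense by the lattice form of the Stone–Weierstrass theorem, so the last statement follows from (a). ∎

## IV. Complexity of Equilibrium Computation

Theorem 2 converts fixed-point problems into games with one population per coordinate. It follows that Theorem 1 cannot be extended to two populations unless all PPAD problems are solvable in polynomial time.

**Theorem 3 (Two or more populations).** For every fixed $K\ge2$, computing an exact equilibrium of an affine network game is PPAD-complete, even when all populations have the same source.

*Proof.* We use the following result [15, Thm. 3.6]. Let $G:[0,1]^2\to[0,1]^2$ be given by a circuit of constants, additions, subtractions, and multiplications by constants, each clipped to $[0,1]$. Then it is PPAD-hard to find $p$ with $\|G(p)-p\|_\infty\le1/10$.

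Define $p_i(\sigma)=\operatorname{clip}_{[0,1]}(\sigma_i-2)$ and $F(\sigma)=G(p(\sigma))-p(\sigma)$. Apply Theorem 2 with $\Omega=[2,3]^2$, $M=2$, and $\eta=1/10$. The inverse rates of any equilibrium form a zero $\sigma$ of $\lambda$.

If $\sigma_i\le3$, then $F_i(\sigma)\le\eta$ by (b). If $\sigma_i>3$, then $p_i=1$, so $F_i(\sigma)\le0$. The symmetric argument gives $F_i(\sigma)\ge-\eta$. Thus $p(\sigma)$ solves the given instance. For $K>2$, add populations that each have a single private arc leaving the source.

For membership, consider the map that sends $\sigma\in\Sigma$ to the projection of $\sigma+\lambda(\sigma)$ onto $\Sigma$. It is computable in polynomial time, and by Proposition 1 it is Hölder continuous with a constant of polynomial bit length. For such polynomially computable and polynomially continuous Brouwer maps, finding a point that moves by at most $\zeta$, with $\zeta$ given in binary, is in PPAD [16, Prop. 2.2].

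At such a point, a coordinate unaffected by the projection has $|\lambda_i|\le\zeta$. If a coordinate is cut off at $L^2$, then $\lambda_i>0$ and $\sigma_i\ge L^2-\zeta$, so (2) gives $\lambda_i\le mL\zeta$. The lower endpoint is symmetric. Taking $\zeta=2^{-N}/(mL)$ and applying Lemma 1 completes the proof. ∎

With one population an equilibrium is easy to find, but it may be much worse than another equilibrium. The next result shows that an arbitrary equilibrium is, up to a constant factor, the best that can be guaranteed efficiently.

**Theorem 4 (Best equilibrium rate).** Consider one-population affine network games with $m$ arcs. Any two equilibrium rates differ by a factor of at most $m$. It is NP-hard to approximate the largest equilibrium rate within a factor of $m/10$.

*Proof.* Let $x$ and $\tilde x$ be equilibria with rates $\rho$ and $\tilde\rho$. Decompose the arc flow of $x$ into at most $m$ paths. One of them, say $a$, carries at least $1/m$. Since (3) is tight on its arcs, it has rate $\rho$ at $x$. On these arcs $\tilde\ell_e\le1\le m\ell_e$, so $T_a(\tilde x)\le mT_a(x)$. Hence $\tilde\rho\ge R_a/T_a(\tilde x)\ge\rho/m$.

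For hardness, take a CNF formula in $k$ variables. Define a circuit by $u_1=\operatorname{clip}_{[0,1]}(\sigma-1)$ and
$$
v_j=\operatorname{clip}_{[0,1]}(3u_j-1),\qquad u_{j+1}=\operatorname{clip}_{[0,1]}(3u_j-2v_j),\qquad j\le k.
$$
For any $b\in\{0,1\}^k$, the input $\sigma=1+\sum_j2b_j3^{-j}\in[1,2)$ gives $v=b$, by induction on $j$.

Give the literals the values $v_j$ and $1-v_j$. Let $\varphi$ be the minimum over clauses of the largest literal value in the clause, and set $F=3-4\varphi$. If the formula is satisfiable, then $F=-1$ somewhere in $[1,2)$. Otherwise $F\ge1$ everywhere, since rounding $v$ satisfies the formula whenever $\varphi>1/2$.

Apply Theorem 2 with $\eta=1/2$, $\underline\sigma=1$, $\overline\sigma=m_0+3$, and $M=\overline\sigma+1$. This is possible because $m_0$ depends only on the circuit, and it gives $m=5\overline\sigma$.

In the satisfiable case, $\lambda$ is negative somewhere below $2$. By (2) and continuity it has a zero below $2$, so some equilibrium has rate greater than $1/2$. In the unsatisfiable case, (b) forces every zero above $\overline\sigma$, so every equilibrium has rate less than $5/m$. The ratio of these two bounds is $m/10$. ∎

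The hardness in Theorem 3 concerns exact equilibria. A small aggregate error can be achieved efficiently by a grid argument of the kind used in [10]. Every state satisfies $\sum_iT^i(x)\ge\sum_iR^i(x)/\rho_i(x)$, with equality exactly at equilibria. The right-hand side is the time needed to collect the same rewards at the best available rates.

**Proposition 2.** For affine network games with fixed $K$, a state with
$$
\sum_iT^i(x)\le(1+\eta)\sum_iR^i(x)/\rho_i(x)
$$
can be computed in time polynomial in the input size and $1/\eta$.

*Proof.* Enumerate the polynomially many $\sigma\in\Sigma$ with coordinates of the form $L^{-2}(1+\eta)^j$. For each, minimize the convex quadratic $\sum_i(T^i-(1+\eta)\sigma_iR^i)$ over flows and labels satisfying the inequalities (3) and $\pi_{d_i}^i\ge\pi_{s_i}^i$. Such labels exist exactly when $\sigma_i\le1/\rho_i(x)$ for all $i$. Any feasible point with nonpositive value therefore has the required property. An exact equilibrium is such a point for the $\sigma$ obtained by rounding its inverse rates down to the grid. ∎

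## V. Reduced Dinkelbach Dynamics

We now let each population adjust its own parameter with the slow update of [2], but without externality corrections. Placing the fast state at a transformed equilibrium gives the reduced dynamics
$$
\dot\rho_i=\varepsilon\big(h_i(\rho)-\rho_i\big),\qquad h_i(\rho)=\frac{R^i(x)}{T^i(x)},\quad x\in X(\sigma), \tag{8}
$$
where $\sigma_i=1/\rho_i$. Averaging the costs of the used actions gives $T^i-\sigma_iR^i=\lambda_i$. Hence
$$
h_i(\rho)-\rho_i=-\frac{\lambda_i(\sigma)}{\sigma_iT^i(x)}, \tag{9}
$$
and the rest points of (8) are exactly the equilibrium rate vectors.

**Theorem 5 (Arbitrary reduced dynamics).** Let $\mathcal D=[\underline\rho,\overline\rho]^K$ with rational $0<\underline\rho<\overline\rho$. Let $f:\mathcal D\to\mathbb R^K$ be continuous, and let $\eta>0$. There are an affine network game and a constant $S>0$ such that $h$ is single-valued and Lipschitz on $\mathcal D$, and
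$$
\|S(h(\rho)-\rho)-f(\rho)\|_\infty\le\eta\qquad\text{for all }\rho\in\mathcal D.
$$

*Proof.* Let $\Omega=[1/\overline\rho,1/\underline\rho]^K$, and fix $M$ and $\theta$ as in Lemma 3. The functions $W_i(\sigma)=M\theta(\sigma_i)\sigma_i^2$ are continuous and positive on $\Omega$. By Theorem 2, we can choose the circuit and its accuracy so that
$$
|\lambda_i(\sigma)/W_i(\sigma)+f_i(\rho)|\le\eta/2\qquad\text{on }\Omega.
$$
By (7), the residual on $\Omega$ does not depend on the constant $S$ in that construction.

We may compute $R^i$ and $T^i$ before the final shift of the arc data, since the shift preserves path totals. Every arc with nonzero reward then has positive slope and is available to only one population. By Proposition 1, its load is determined by $\sigma$. Hence $R^i$ and $T^i=\lambda_i+\sigma_iR^i$ are single-valued. Their graphs are finite unions of affine images of the polyhedra $P_E$ for $R^i$ and $\lambda_i$, so these two functions are continuous and piecewise affine. Since $T^i\ge1/L$, it follows that $h$ is Lipschitz.

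On $\Omega$, each of the $M$ tasks of population $i$ has load $\theta(\sigma_i)$ and time $S\sigma_i$. Therefore
$$
|T^i-SM\theta(\sigma_i)\sigma_i|\le C.
$$
By (9), $S(h_i-\rho_i)\to-\lambda_i/W_i$ uniformly as $S\to\infty$. A sufficiently large $S$ gives the claim. ∎

**Corollary 1.** There is a two-population affine network game for which (8) has a nonconstant periodic orbit and fails to converge from an open set of initial conditions, for every $\varepsilon>0$.

*Proof.* On $\mathcal D=[1,7]^2$, let $u=\rho-(4,4)$ and
$$
f(\rho)=(1-\|u\|_2^2)\,u+(-u_2,u_1).
$$
On the annulus $1/2\le\|u\|_2\le2$ we have $\|f\|_2\ge1/2$. The radial component of $f$ is $3/8$ on the inner circle and $-6$ on the outer circle. Apply Theorem 5 with $\eta=1/5$, so that the Euclidean error is less than $3/8$. The annulus is then forward invariant under (8) and contains no rest point. By the Poincaré–Bendixson theorem, every solution starting in it has a periodic orbit as its limit set. ∎

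Thus, slowing the rate update does not restore convergence of the reduced dynamics, even though each inner game is convex and is solved exactly.

## VI. Numerical Example

A three-resource game shows how the residual loses monotonicity. One population chooses among the actions $\{1\}$, $\{2\}$, and $\{1,2,3\}$. Every resource has reward $1$, and
$$
t_1(\ell)=t_2(\ell)=1+4\ell,\qquad t_3(\ell)=4.
$$
Let $y$ be the share of the long action. At a transformed equilibrium, the two short actions split the remainder equally and each takes time $3+2y$. The long action costs $7+2y-2\sigma$ more than a short one. Hence $y=\operatorname{clip}_{[0,1]}(\sigma-7/2)$, and
$$
\lambda(\sigma)=\begin{cases}3-\sigma,&\sigma\le7/2,\\ \sigma-4,&7/2\le\sigma\le9/2,\\ 14-3\sigma,&\sigma\ge9/2.\end{cases}
$$
There are three equilibria.

| Share $y$ | Rate $\rho$ | Behavior under (8) |
|---|---|---|
| $0$ | $1/3$ | asymptotically stable |
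| $1/2$ | $1/4$ | unstable |
| $1$ | $3/14$ | asymptotically stable |

On the middle interval, increasing $\sigma$ lowers every resource cost function but raises the equilibrium cost, as in Braess's paradox. A low prevailing rate makes the long action worthwhile, and the resulting congestion keeps the rate low.

## VII. Conclusion

For affine network games, the Dinkelbach transformation reduces the direct reward-rate game to one equation per population, and these equations can approximate any continuous system on a compact cube of positive parameters. Exact equilibria are computable in polynomial time for one population and PPAD-complete for two or more. Selecting a good equilibrium is hard already for one population, and the reduced dynamics can cycle for two.

The reductions use coefficients of polynomial bit length but exponential magnitude, and the dynamical results concern the reduced system. It remains to determine the approximability of the best equilibrium under polynomially bounded coefficients, and whether the same universality holds for the fully coupled replicator–Dinkelbach system.
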